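# How much imprecision survives an inner approximation? Worst-case bounds for coherent lower probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much imprecision is retained when a coherent lower probability on $n$ points is replaced by a 2-monotone inner approximation. If the probability interval of every non-trivial event has length at least $w$, we show that some linear vacuous inner approximation has intervals of length at least $\max\{2w-1,w/n\}$. For even $n$, this guarantee is optimal up to an absolute constant factor, even when all 2-monotone capacities are allowed. For fixed $w$, the mean length that can be guaranteed converges to $\max\{2w-1,0\}$ along even $n$. In particular, we construct models whose non-trivial intervals all have length at least $1/2$, while those of their 2-monotone inner approximations all have length $O(1/n)$. For fixed $w<1/2$, the worst-case order is $1/n$ regardless of parity. For $w\ge 1/2$ parity matters: when $n$ is odd, some belief function always retains a mean length of at least $2w-1+(1-w)/6$.

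**Keywords** Coherent lower probabilities · Inner approximations · 2-Monotone capacities · Linear vacuous model · Imprecision

## 1 Introduction

When the information in a decision problem does not single out a probability measure, it is common to work with a set of them, summarised by a coherent lower probability (Walley, 1991; Troffaes, 2007). Since these models are awkward to compute with, they are often replaced by 2-monotone capacities, belief functions or distortion models. The replacement may enlarge the set of probability measures (Bronevich & Augustin, 2009; Montes et al., 2018), or it may shrink it.

The second option, called *inner approximation*, appears in Montes et al. (2018, Sect. 7) and was developed by Miranda et al. (2023). They compute the closest 2-monotone or completely monotone inner approximation by linear and quadratic programming. They also prove that an inner approximation by a linear vacuous, pari mutuel or total variation model exists precisely when no non-trivial event has a precise probability. In that case they give formulae for the largest distortion parameter, building on the notion of incenter from Miranda and Montes (2023).

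These results identify the best approximation of a given model, but leave open how good it can be guaranteed to be. Suppose that the upper and lower probabilities of every non-trivial event differ by at least $w$. How much of this imprecision can be kept? And is the guarantee better for arbitrary 2-monotone capacities, with exponentially many parameters, than for linear vacuous models, with only $n$?

After fixing the notation in Sect. 2, we prove in Sect. 3 that a linear vacuous model always keeps an imprecision of $\max\{2w-1,w/n\}$. Our main results, in Sect. 4, show that for even $n$ the whole class of 2-monotone capacities improves this by at most a constant factor. Moreover, for fixed $w$ the mean imprecision that this class guarantees tends to $\max\{2w-1,0\}$ along even $n$. There is thus a threshold at $w=1/2$. Below it the order $1/n$ is also correct for odd $n$, while from $w=1/2$ onwards the parity assumption cannot be removed. Section 5 draws a consequence for decision making, and Sect. 6 lists what remains open. The proofs and auxiliary lemmas are in the Appendix.

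We are not aware of earlier bounds of this type. The closest example we know is Miranda et al. (2023, Ex. 2), where two probability measures are non-dominating 2-monotone inner approximations; that model, however, is already precise on some non-trivial events. Our question is analogous to the comparison between the width and the inradius of a convex body (Steinhagen, 1922). The proofs are related to recent work on submodular functions by Chekuri et al. (2026) and Adamczyk et al. (2026). We borrow a Gaussian rounding argument from the latter, as explained in Sect. 4.1.

## 2 Preliminary concepts

Throughout, $\mathcal X$ is a set with $n\ge2$ elements. An event $A\subseteq\mathcal X$ is *non-trivial* if $A\neq\emptyset,\mathcal X$. We write $I_A$ for its indicator and $e_x$ for the point mass at $x$.

A *lower probability* is a monotone set function $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its conjugate is $\overline P(A)=1-\underline P(A^c)$, and its *credal set* $\mathcal M(\underline P)$ consists of the probability measures $P\ge\underline P$. It is *coherent* if it is the lower envelope of a non-empty set of probability measures, and *2-monotone* if it is supermodular:
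$$\underline P(A\cup B)+\underline P(A\cap B)\ge\underline P(A)+\underline P(B)\quad\forall A,B\subseteq\mathcal X.$$
A 2-monotone lower probability is coherent (Shapley, 1971).

A *belief function* is obtained by distributing a unit mass among non-empty *focal* events and assigning to $A$ the total mass of its subsets. The *linear vacuous model* determined by a probability measure $P_0$ and a parameter $\delta$ assigns $(1-\delta)P_0(A)$ to each $A\ne\mathcal X$; for convenience we allow any $\delta\in[0,1]$. The classes of linear vacuous models, belief functions and 2-monotone lower probabilities satisfy $\mathcal C_{\rm LV}\subseteq\mathcal C_\infty\subseteq\mathcal C_2$.

A coherent $\underline Q$ is an *inner approximation* of $\underline P$ if $\underline Q\ge\underline P$. We denote by $\delta_{\rm LV}(\underline P)$ the largest parameter of a linear vacuous inner approximation of $\underline P$.

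**Definition 1** The *imprecision* of an event $A$ is
$$\Delta_{\underline P}(A)=\overline P(A)-\underline P(A)=1-\underline P(A)-\underline P(A^c).$$
Its minimum, mean and maximum over the non-trivial events are denoted by $\Delta_{\min}(\underline P)$, $\Delta_{\rm av}(\underline P)$ and $\Delta_{\max}(\underline P)$.

For a linear vacuous model all three equal $\delta$. The models with $\Delta_{\min}(\underline P)>0$ are those called *maximally imprecise* by Miranda and Montes (2023).

The linear programs of Miranda et al. (2023) minimise the distance of Baroni and Vicig (2005). For an inner approximation, pairing each event with its complement gives
$$d_{\rm BV}(\underline P,\underline Q)=\sum_{A\subseteq\mathcal X}|\underline P(A)-\underline Q(A)|=(2^{n-1}-1)\big(\Delta_{\rm av}(\underline P)-\Delta_{\rm av}(\underline Q)\big).\tag{1}$$
Minimising this distance therefore amounts to maximising $\Delta_{\rm av}(\underline Q)$, which motivates the next definition.

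**Definition 2** For a class $\mathcal C$ with $\mathcal C_{\rm LV}\subseteq\mathcal C\subseteq\mathcal C_2$ and $w\in(0,1)$, the *guaranteed imprecision* is
$$G_{\mathcal C}(n,w)=\inf_{\underline P}\ \sup\{\Delta_{\rm av}(\underline Q)\mid \underline Q\in\mathcal C,\ \underline Q\ge\underline P\},$$
where $\underline P$ ranges over the coherent lower probabilities on $n$ points with $\Delta_{\min}(\underline P)\ge w$.

Our examples are built from a family of events $\mathcal F$ and a number $\varepsilon$. Whenever the set
$$\{P\mid P(F)\ge\varepsilon\ \ \forall F\in\mathcal F\}$$
is non-empty, we denote its lower envelope by $\underline P_{\mathcal F,\varepsilon}$. This is a coherent lower probability whose credal set is the displayed set. The next result transfers examples from $w=1/2$ to other values.

**Proposition 1**

*(i) If $\Delta_{\min}(\underline P_{\mathcal F,1/2})\ge1/2$, then $\Delta_{\min}(\underline P_{\mathcal F,1-w})\ge w$ for every $w\in[1/2,1)$.*

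*(ii) Let $\underline P$ be coherent, $P_u$ the uniform distribution and $t\in(0,1]$. Then $t\underline P+(1-t)P_u$ is coherent, with imprecision $t\Delta_{\underline P}$. Each of its 2-monotone inner approximations has imprecision $t\Delta_{\underline Q}$ for some 2-monotone inner approximation $\underline Q$ of $\underline P$.*

Miranda et al. (2023, Sect. 4) assume for simplicity that $\underline P(A)\in(0,1)$ on non-trivial events. We do not need this. By (ii), any of our examples can be made to satisfy it at the cost of a factor $t$ arbitrarily close to 1.

## 3 Inner approximations with the linear vacuous model

We begin with a quantitative version of the existence result in Miranda et al. (2023, Prop. 6).

**Theorem 2** *Let $\underline P$ be a coherent lower probability with $\Delta_{\min}(\underline P)\ge w$, where $w\in(0,1)$. Then*
$$\delta_{\rm LV}(\underline P)\ \ge\ \max\Big\{2w-1,\ \frac{w}{w+n(1-w)}\Big\}\ \ge\ \max\Big\{2w-1,\ \frac wn\Big\}.$$

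For $w>1/2$ the bound does not vanish as $n$ grows. At $w=1/2$ it equals $1/(n+1)$, and this value is attained.

**Example 1** Let $m\ge3$ be odd, and view $\mathbb Z_m$ as a cycle with edges $E_j=\{j,j+1\}$. Put
$$C_i=\{i+1,i+3,\dots,i+m\},\qquad i\in\mathbb Z_m.\tag{2}$$
Each $C_i$ meets every edge, and each point belongs to exactly $(m+1)/2$ of these sets.

Take $\mathcal X=\mathbb Z_m$ and $\mathcal F=\{C_i\mid i\in\mathbb Z_m\}$. The credal set of $\underline P_{\mathcal F,1/2}$ contains the uniform distribution on each edge. A non-trivial event contains exactly one endpoint of some edge. Since $m$ is odd, it also contains both or neither of the endpoints of some other edge. Hence $\Delta_{\min}(\underline P_{\mathcal F,1/2})\ge1/2$, and Proposition 1 gives $\Delta_{\min}(\underline P_{\mathcal F,1-w})\ge w$ for $w\in[1/2,1)$.

If $(1-\delta)P_0(C_i)\ge1-w$ for all $i$, averaging over $i$ gives $(1-\delta)\frac{m+1}{2m}\ge1-w$. Together with Theorem 2, this shows that for odd $n$ and $w\in[1/2,1)$,
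$$G_{\mathcal C_{\rm LV}}(n,1/2)=\frac1{n+1},\qquad 2w-1\le G_{\mathcal C_{\rm LV}}(n,w)\le2w-1+\frac{2(1-w)}{n+1}.\tag{3}$$
♦

This example does not limit the larger classes in the same way. The belief function with mass $1/2$ on each of $\{0\}$ and $\{-1,1\}$ inner approximates $\underline P_{\mathcal F,1/2}$, and its mean imprecision exceeds $1/4$.

## 4 Inner approximations with 2-monotone lower probabilities

### 4.1 Connection with earlier results on submodular functions

Let $\underline Q$ be a 2-monotone inner approximation of $\underline P_{\mathcal F,1/2}$ and let $P\in\mathcal M(\underline Q)$. Then $h=P-\underline Q$ is non-negative and submodular. If every point belongs to about half of the events in $\mathcal F$, the average of $h$ over $\mathcal F$ is small. We want a family for which this forces $h$ to be small everywhere.

Families that control all non-negative submodular functions have been studied in combinatorial optimisation. Chekuri et al. (2026) bound the maximum of such a function using partitions that jointly separate points; their Lemma 2.8 is the closest relative of our Lemma 13. Adamczyk et al. (2026) obtain distributions with small support that approximate the mean of every such function, by Gaussian rounding of nearly orthogonal vectors. Our Lemma 15 is their argument, applied to antipodal pairs of vectors.

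These constructions treat an event and its complement alike, so they cannot be used directly here. If both $F$ and $F^c$ have lower probability at least $1-w$, the imprecision of $F$ is at most $2w-1<w$. The difficulty is to control submodular functions while keeping *every* non-trivial event imprecise.

### 4.2 Models whose inner approximations are almost precise

We couple two copies of the cycle from Example 1 through constraints on two marginals.

**Example 2** Let $m\ge3$ be odd. For $j\in\mathbb Z_m$, let $W_j=\{j^+,j^-\}$ consist of two new symbols, and put $W=\bigcup_jW_j$. A *selector* is a subset of $W$ with exactly one element from each $W_j$. Two examples are $W^+=\{j^+\mid j\in\mathbb Z_m\}$ and $W^-=W\setminus W^+$.

The possibility space is $\mathcal X_m=\mathcal Y_0\cup\mathcal Y_1\cup\mathcal Y_2$, where
$$\mathcal Y_0=W_0\times W_0,\qquad\mathcal Y_1=\bigcup_{j\in\mathbb Z_m}E_j\times W_j,\qquad\mathcal Y_2=\bigcup_{j\in\mathbb Z_m}W_j\times E_j.$$
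It consists of $2m+1$ disjoint *blocks* of size $2\times2$, so $n=8m+4$.

For $U\subseteq\mathbb Z_m\cup W$ and $c\in\{1,2\}$, let $[U]_c$ be the set of points of $\mathcal X_m$ whose $c$-th coordinate lies in $U$. With $C_i$ as in Eq. (2), define
$$\mathcal F_m=\big\{[C_i\cup T]_c\ \big|\ i\in\mathbb Z_m,\ T\text{ a selector},\ c\in\{1,2\}\big\},\qquad\underline P_m=\underline P_{\mathcal F_m,1/2}.$$
♦

**Theorem 3** *For every odd $m\ge3$, $\underline P_m$ is a coherent lower probability on $n=8m+4$ points with $\Delta_{\min}(\underline P_m)\ge1/2$. Every 2-monotone inner approximation $\underline Q$ of $\underline P_m$ satisfies*
$$\overline Q(A)-\underline Q(A)\le\frac{72}{m}\qquad\forall A\subseteq\mathcal X_m.$$

The bound does not depend on the criterion used to choose $\underline Q$. It also covers pari mutuel and total variation models, since these are 2-monotone.

For this model, optimising over $\mathcal C_2$ is asymptotically no better than picking an arbitrary element of the credal set. Approximation from outside behaves quite differently.

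**Corollary 4** *Let $P\in\mathcal M(\underline P_m)$, let $\underline Q$ be a 2-monotone inner approximation of $\underline P_m$, and let $\underline V$ be the vacuous belief function, which vanishes on all $A\neq\mathcal X_m$. Then*
$$\frac{d_{\rm BV}(\underline P_m,\underline Q)}{d_{\rm BV}(\underline P_m,P)}\ge1-\frac{144}m,\qquad\frac{d_{\rm BV}(\underline P_m,\underline V)}{d_{\rm BV}(\underline P_m,P)}\le4\Big(\frac34\Big)^{n/2}.$$

Adding a few points to $\mathcal X_m$ and using Proposition 1 extends Theorem 3 to other values of $n$ and $w$.

**Theorem 5**

*(i) There is an absolute constant $K$ such that, for every even $n$ and every $w\in(0,1)$, some coherent $\underline P$ on $n$ points has $\Delta_{\min}(\underline P)\ge w$ while all its 2-monotone inner approximations satisfy*
$$\Delta_{\max}(\underline Q)\le K\max\{2w-1,\ w/n\}.$$

*(ii) For every $w\in(0,1/2)$ there is a constant $K_w$ such that, for every $n\ge2$, some coherent $\underline P$ on $n$ points has $\Delta_{\min}(\underline P)\ge w$ while all its 2-monotone inner approximations satisfy $\Delta_{\max}(\underline Q)\le K_w/n$.*

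### 4.3 The exact limit above the threshold

For fixed $w>1/2$, a bound up to a constant factor says little. To remove the factor we use a second construction, whose imprecision is controlled by the following criterion. On the space $\{1,\dots,k\}\times\{-1,1\}$, associate with each $t\in\{-1,1\}^k$ the event
$$F_t=\{(j,t_j)\mid j=1,\dots,k\}.$$

**Proposition 6** *Let $w\in(1/2,1)$, and let $\mathcal T\subseteq\{-1,1\}^k$ be a non-empty set such that*
$$\langle t,t'\rangle\ge-(2w-1)^2k\qquad\forall t,t'\in\mathcal T.$$
*Then $\mathcal F=\{F_t\mid t\in\mathcal T\}$ satisfies $\Delta_{\min}(\underline P_{\mathcal F,1-w})\ge w$.*

We generate the vectors $t$ in several stages. Each stage uses Gaussian rounding on a new group of coordinates, followed by sign changes that depend on the earlier stages. Once two vectors diverge, they cannot be strongly negatively correlated on any later group, and so Proposition 6 applies.

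**Theorem 7** *For every $w\in(1/2,1)$ there is a constant $K_w$ such that, for every even $n$, some coherent $\underline P$ on $n$ points has $\Delta_{\min}(\underline P)\ge w$ while all its 2-monotone inner approximations satisfy*
$$\Delta_{\rm av}(\underline Q)\le2w-1+K_w\,n^{-1/5}.$$

Theorems 2, 5 and 7 together give the following.

**Corollary 8** *Let $\mathcal C_{\rm LV}\subseteq\mathcal C\subseteq\mathcal C_2$ and $w\in(0,1)$. For every even $n$,*
$$\max\{2w-1,w/n\}\le G_{\mathcal C}(n,w)\le K\max\{2w-1,w/n\},$$
*and*
$$\lim_{n\to\infty,\ n\text{ even}}G_{\mathcal C}(n,w)=\max\{2w-1,0\}.$$

### 4.4 Possibility spaces of odd cardinality

In Example 2 and in Sect. 4.3, the space splits into two-element sets whose uniform distributions belong to the credal set. The resulting parity restriction cannot be avoided when $w\ge1/2$.

**Theorem 9** *Let $n$ be odd, and let $\underline P$ be a coherent lower probability with $\Delta_{\min}(\underline P)\ge w$, where $w\in[1/2,1)$. Then some belief function $Bel\ge\underline P$ satisfies*
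$$\Delta_{\rm av}(Bel)\ge2w-1+\frac{1-w}6.$$

Thus $G_{\mathcal C_2}(n,1/2)$ is of order $1/n$ for even $n$, but is at least $1/12$ for odd $n$. By Eq. (3), belief functions give a strictly better guarantee than linear vacuous models when $w\ge1/2$ and $n$ is odd and large.

## 5 Decision making with inner approximations

Consider a finite set $D$ of alternatives with utilities $J_d:\mathcal X\to\mathbb R$, none of which is pointwise dominated by another. An alternative is *E-admissible* if it maximises expected utility for some element of the credal set. It is *maximal* if no other alternative has strictly greater expected utility under all elements of the credal set. Every E-admissible alternative is maximal.

Miranda et al. (2023, Props. 18 and 20) show that an inner approximation can only reduce these two sets of optimal alternatives. The reduction may be drastic, even when the approximation is chosen with the decision problem in view. We show this for the problem of forecasting an event under quadratic loss.

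**Proposition 10** *Let $A$ be a non-trivial event in $\mathcal X_m$, and let $k$ be an integer with $1\le k<m/72$. Put $D=\{0,1/k,\dots,1\}$ and $J_d=1-(I_A-d)^2$. Then at least $\lfloor k/2\rfloor$ alternatives are E-admissible under $\underline P_m$, while at most two are maximal under any 2-monotone inner approximation of $\underline P_m$.*

## 6 Concluding remarks

### 6.1 Summary

Table 1 collects our bounds. For even $n$, the linear vacuous model already attains the best possible worst-case order and the best possible limit. Any substantially stronger guarantee for 2-monotone inner approximations must therefore use more about the initial model than a common lower bound on the lengths of its intervals.

**Table 1** The guaranteed imprecision $G_{\mathcal C}(n,w)$ for fixed $w$. Implicit constants may depend on $w$

| | $n$ even; $\mathcal C_{\rm LV}$, $\mathcal C_\infty$, $\mathcal C_2$ | $n$ odd; $\mathcal C_{\rm LV}$ | $n$ odd; $\mathcal C_\infty$, $\mathcal C_2$ |
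|---|---|---|---|
| $w<1/2$ | $\Theta(1/n)$ | $\Theta(1/n)$ | $\Theta(1/n)$ |
| $w=1/2$ | $\Theta(1/n)$ | $1/(n+1)$ | at least $1/12$ |
| $w>1/2$ | $2w-1+O(n^{-1/5})$ | $2w-1+O(1/n)$ | at least $2w-1+(1-w)/6$ |

These are worst-case statements, and we have not optimised the constants. The bound in Theorem 3 falls below $1/2$ only for $m>144$, so it does not conflict with the good behaviour that Miranda et al. (2023, Sect. 6) observe on a small space.

### 6.2 Future research

We have not determined the asymptotic value of $G_{\mathcal C_2}(n,w)$ for odd $n$ and $w\ge1/2$, nor whether it agrees with that of $G_{\mathcal C_\infty}(n,w)$. The leading constant for $w<1/2$ and the true rate of convergence in Theorem 7 are also open.

## Appendix A. Proofs

**Proof of Proposition 1** (i) Given a non-trivial $A$, take $x\in A$, $x'\notin A$ and $P,P'\in\mathcal M(\underline P_{\mathcal F,1/2})$ with $P(A)-P'(A)\ge1/2$. The measures
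$$2(1-w)P+(2w-1)e_x\quad\text{and}\quad2(1-w)P'+(2w-1)e_{x'}$$
give probability at least $1-w$ to each event of $\mathcal F$. On $A$ they differ by at least $(1-w)+(2w-1)=w$.

(ii) The mixture is the lower envelope of the measures $tP+(1-t)P_u$ with $P\in\mathcal M(\underline P)$, which gives the first claim. If $\underline Q'\in\mathcal C_2$ dominates it, put $\underline Q=(\underline Q'-(1-t)P_u)/t$. This function is normalised and supermodular, and $\underline Q\ge\underline P\ge0$. Being superadditive and non-negative, it is monotone. Hence $\underline Q\in\mathcal C_2$, and $\Delta_{\underline Q'}=t\Delta_{\underline Q}$. □

**Lemma 11** *Let $\underline P$ be coherent with $\Delta_{\min}(\underline P)\ge w$, where $w\in(0,1)$, and put $\varepsilon=1-w$. Then $\underline P(A)\le\varepsilon$ for all $A\ne\mathcal X$. Moreover, for each $x$ there is a probability measure $\nu_x$ such that $\nu_x(\{x\})=0$ and $\underline P(A)\le\varepsilon\nu_x(A)$ whenever $x\notin A$.*

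**Proof** The first claim holds because $\underline P(A)+\underline P(A^c)\le\varepsilon$ for non-trivial $A$. Since $\overline P(\{x\})\ge w$, the credal set contains a measure $we_x+\varepsilon\nu$, with $\nu$ a probability measure. Thus $\underline P(A)\le\varepsilon\nu(A)$ when $x\notin A$. Moving the mass $\nu(\{x\})$ to any other point preserves these inequalities and gives $\nu_x$. □

**Proof of Theorem 2** Put $\varepsilon=1-w$ and $\delta=\delta_{\rm LV}(\underline P)$, and fix $x\in\mathcal X$. By Lemma 11,
$$\underline P(A)\le2\varepsilon\cdot\tfrac12(e_x+\nu_x)(A)\qquad\forall A\ne\mathcal X.$$
This yields $\delta\ge1-2\varepsilon=2w-1$ when $w\ge1/2$. For smaller $w$ that bound is trivial.

For the other bound, note that $1-\delta$ is the minimum of $\mu(\mathcal X)$ over the signed measures $\mu$ with $\mu(A)\ge\underline P(A)$ for all non-trivial $A$. Indeed, the constraints on singletons force $\mu\ge0$. We pass to the dual linear program, as in Miranda et al. (2023, Thm. 8). A basic optimal dual solution consists of weights $\lambda_A\ge0$ on the non-trivial events, at most $n$ of them positive, with
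$$\sum_A\lambda_AI_A=1,\qquad\sum_A\lambda_A\underline P(A)=1-\delta.$$
For every $P\in\mathcal M(\underline P)$ we obtain $\sum_A\lambda_A(P(A)-\underline P(A))=\delta$, and all the terms are non-negative. Choosing $P$ with $P(B)=\overline P(B)$ gives $\lambda_Bw\le\delta$ for each non-trivial $B$. Therefore $1-\delta\le n(\delta/w)(1-w)$, that is, $\delta\ge w/(w+n(1-w))$. Finally, $w+n(1-w)\le n$. □

The next lemma is a standard consequence of the greedy algorithm; see Lovász (1983). We include the short proof.

**Lemma 12** *Let $h$ be a non-negative submodular set function with $h(\emptyset)=0$.*

*(a) Both $h(A\cup B)$ and $h(A\cap B)$ are at most $h(A)+h(B)$.*

*(b) Let $S$ be an event, $R$ a random event, $a\ge0$ and $\gamma>0$. If $\Pr(x\in R)\ge a+\gamma$ for $x\in S$ and $\Pr(x\in R)\le a$ for $x\notin S$, then $\gamma h(S)\le\mathbb E\,h(R)$.*

**Proof** Part (a) is immediate. For (b), assume $S\neq\emptyset$. Order the points so that $p_l=\Pr(x_l\in R)$ is non-increasing, and put $p_{n+1}=0$, $S_l=\{x_1,\dots,x_l\}$ and $b_l=h(S_l)-h(S_{l-1})$.

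If $x_l\in A$, submodularity gives $b_l\le h(A\cap S_l)-h(A\cap S_{l-1})$. Summing, $\sum_{x_l\in A}b_l\le h(A)$ for every $A$. Hence
$$\mathbb E\,h(R)\ge\sum_lp_lb_l=\sum_l(p_l-p_{l+1})h(S_l).$$
All the terms on the right are non-negative, and the one with $l=|S|$ is at least $\gamma h(S)$. □

In the setting of Example 2, fix a selector $T$ and $c\in\{1,2\}$. Let $R_{T,c}$ be the random event $[C_i\cup T']_c$, where $i\in\mathbb Z_m$ and $T'\in\{T,W\setminus T\}$ are independent and uniform. Then
$$\Pr(x\in R_{T,c})\le\frac{m+1}{2m}\le\frac23\qquad\forall x\in\mathcal X_m.\tag{A.1}$$

**Lemma 13** *Let $h$ be a non-negative submodular function on the subsets of $\mathcal X_m$ with $h(\emptyset)=0$. If $\mathbb E\,h(R_{T,c})\le\eta/2$ for all $T$ and $c$, then $h(S)\le72\eta$ for all $S\subseteq\mathcal X_m$.*

**Proof** Let $i$ be uniform on $\mathbb Z_m$. The event $[C_i\cup T]_c$ always contains $[T]_c$, and it contains any other point with probability at most $2/3$. Applying Lemma 12(b) for $T$ and for $W\setminus T$, we get
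$$h([T]_c)+h([W\setminus T]_c)\le6\,\mathbb E\,h(R_{T,c})\le3\eta.\tag{A.2}$$
Every $U\subseteq W$ equals $(W^+\cap T_1)\cup(W^-\cap T_2)$ for suitable selectors $T_1,T_2$. By Lemma 12(a) and Eq. (A.2),
$$h([U]_c)\le\big(h([W^+]_c)+h([W^-]_c)\big)+h([T_1]_c)+h([T_2]_c)\le9\eta.\tag{A.3}$$

Next, let $D_i=\mathbb Z_m\setminus C_i=\{i+2,i+4,\dots,i+m-1\}$. Since $C_{i-1}=D_i\cup\{i\}$ and $C_{i+1}=D_i\cup\{i+1\}$, we have
$$[D_i]_c=[C_{i-1}\cup W^+]_c\cap[C_{i+1}\cup W^-]_c.$$
Consequently,
$$\mathbb E\,h([D_i]_c)\le2\,\mathbb E\,h(R_{W^+,c})\le\eta.\tag{A.4}$$

Now fix $S$. The set $D_i$ contains at most one endpoint of each edge, so distinct points of $[D_i]_1$ have distinct second coordinates, all of them in $W$. Hence
$$S\cap[D_i]_1=[D_i]_1\cap[U_i]_2\quad\text{for some }U_i\subseteq W.$$
This random event is included in $S\cap\mathcal Y_1$, and it contains each point of that set with probability $(m-1)/(2m)\ge1/3$. Lemma 12 and Eqs. (A.3) and (A.4) give
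$$h(S\cap\mathcal Y_1)\le3(\eta+9\eta)=30\eta.$$
By symmetry, $h(S\cap\mathcal Y_2)\le30\eta$.

The four singletons of $\mathcal Y_0$ are the events $[W^s]_1\cap[W^{s'}]_2$ with $s,s'\in\{+,-\}$. By Lemma 12(a) and Eq. (A.2), their values add up to at most $12\eta$, so $h(S\cap\mathcal Y_0)\le12\eta$. Adding the three bounds gives $h(S)\le72\eta$. □

**Proof of Theorem 3** Call each of the sets $E_j$ and $W_j$ a *pair*. Every set $C_i\cup T$ meets every pair. Therefore:

(∗) A probability measure on $\mathcal X_m$ whose two marginals are mixtures of uniform distributions on pairs gives probability at least $1/2$ to every event of $\mathcal F_m$.

Each block $\{a,a'\}\times\{b,b'\}$ splits into two *diagonals*, $\{(a,b),(a',b')\}$ and $\{(a,b'),(a',b)\}$. By (∗), the uniform distribution on any diagonal belongs to the credal set. In particular, $\underline P_m$ is well defined and coherent.

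*Imprecision of $\underline P_m$.* Suppose that a non-trivial event $S$ has imprecision smaller than $1/2$. Then $S$ contains the same number of points of every diagonal. As the diagonals partition $\mathcal X_m$, this number is 1. So the intersection of $S$ with a block $U\times V$ is either of the form $\{a\}\times V$ (type 1) or of the form $U\times\{b\}$ (type 2).

Consider two different blocks $U\times V$ and $U'\times V'$ with $U\cap U'\ne\emptyset$. Write $U=\{a,a'\}$ and $U'=\{a,a''\}$, where possibly $a'=a''$. The four-element sets
$$B_1=(\{a\}\times V)\cup(\{a''\}\times V'),\qquad B_2=(\{a'\}\times V)\cup(\{a\}\times V')$$
partition the union of the two blocks, and their uniform distributions belong to the credal set by (∗). The numbers $|S\cap B_1|$ and $|S\cap B_2|$ therefore add up to 4 and differ by less than 2. Hence both equal 2.

A block of type 1 contributes 0 or 2 points to $S\cap B_1$, whereas a block of type 2 contributes one. So the two blocks have the same type, and if it is type 1 then
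$$\{a\}\times V\subseteq S\iff\{a\}\times V'\subseteq S.\tag{A.5}$$
Symmetrically, two blocks whose second factors intersect have the same type.

These two rules link consecutive blocks of $\mathcal Y_1$ and consecutive blocks of $\mathcal Y_2$. They also link $\mathcal Y_0$ with both $E_0\times W_0$ and $W_0\times E_0$. Thus all blocks have the same type, and by symmetry we may assume it is type 1.

Let $Z=\{j\in\mathbb Z_m\mid\{j\}\times W_j\subseteq S\}$. By Eq. (A.5), $j+1\in Z$ if and only if $\{j+1\}\times W_j\subseteq S$. Since $E_j\times W_j$ has type 1, this happens if and only if $j\notin Z$. Membership of $Z$ thus alternates around an odd cycle, which is impossible. Hence $\Delta_{\min}(\underline P_m)\ge1/2$.

*Imprecision of the inner approximations.* Let $\underline Q\ge\underline P_m$ be 2-monotone, and fix an event $A$. Choose $P\in\mathcal M(\underline Q)$ with $P(A)=\overline Q(A)$ and put $h=P-\underline Q$. This function is non-negative and submodular, and $h(\emptyset)=0$. By Eq. (A.1),
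$$\mathbb E\,h(R_{T,c})\le\frac{m+1}{2m}-\frac12=\frac1{2m}.$$
Lemma 13 gives $\Delta_{\underline Q}(A)=h(A)\le72/m$. □

**Proof of Corollary 4** By Eq. (1), the first ratio equals $1-\Delta_{\rm av}(\underline Q)/\Delta_{\rm av}(\underline P_m)$. This is at least $1-144/m$ by Theorem 3.

Since $\underline P_m\ge\underline V$, Eq. (1) also shows that the second ratio equals $(1-\Delta_{\rm av}(\underline P_m))/\Delta_{\rm av}(\underline P_m)$. An event that includes one diagonal and is disjoint from another has imprecision 1. There are $n/2$ disjoint diagonals, so the proportion of events without this property is at most $2(3/4)^{n/2}$. Removing the two trivial events does not increase this proportion. The numerator is therefore at most $2(3/4)^{n/2}$, and the denominator is at least $1/2$. □

To prove Theorem 5 we need a way of adding points to $\mathcal X_m$.

**Lemma 14** *Let $\mathcal Z$ be a finite set disjoint from $\mathcal X_m$, and let $w_0\in(0,1/2]$. Let $\mathcal H$ be a non-empty family of subsets of $\mathcal Z$ that separates points and is closed under complementation in $\mathcal Z$. Assume that for each $z\in\mathcal Z$ some probability measure $P_z$ on $\mathcal Z$ satisfies $P_z(\{z\})\ge w_0$ and $P_z(H)\ge1/2$ for all $H\in\mathcal H$. On $\mathcal X_m\cup\mathcal Z$, put $\mathcal F=\{F\cup H\mid F\in\mathcal F_m,\ H\in\mathcal H\}$. Then:*

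*(a) $\Delta_{\min}(\underline P_{\mathcal F,1/2})\ge w_0$.*

*(b) For $\varepsilon\in(0,1/2]$, every 2-monotone inner approximation $\underline Q$ of $\underline P_{\mathcal F,\varepsilon}$ satisfies*
$$\Delta_{\max}(\underline Q)\le\big(144+2|\mathcal Z||\mathcal H|\big)\Big(1-2\varepsilon+\frac1m\Big).$$

**Proof** (a) The credal set contains $\mathcal M(\underline P_m)$ and the measures $P_z$, all extended by zero. Let $S$ be non-trivial. If $S\cap\mathcal X_m$ is non-trivial in $\mathcal X_m$, then $S$ has imprecision at least $1/2$ by Theorem 3. Otherwise, after complementing if necessary, $\emptyset\ne S\subseteq\mathcal Z$. Then $S$ has lower probability 0 and upper probability at least $w_0$.

(b) Put $\eta=1-2\varepsilon+1/m$. Fix $S$, take $P\in\mathcal M(\underline Q)$ with $P(S)=\overline Q(S)$, and let $h=P-\underline Q$. Let $H$ be uniform on $\mathcal H$ and independent of $R_{T,c}$. Each point of $\mathcal Z$ belongs to $H$ with probability $1/2$, so Eq. (A.1) gives
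$$\mathbb E\,h(R_{T,c}\cup H)\le\frac{m+1}{2m}-\varepsilon=\frac\eta2.$$
Conditionally on $R_{T,c}$, apply Lemma 12(b) with $\gamma=1/2$. This yields $\mathbb E\,h(R_{T,c})\le\eta$ for all $T,c$. Lemma 13, applied to the restriction of $h$, then gives $h(S\cap\mathcal X_m)\le144\eta$.

Conditionally on $H$, apply Lemma 12(b) with $\gamma=1/3$. This yields $\mathbb E\,h(H)\le3\eta/2$, so the values of $h$ on $\mathcal H$ add up to at most $2|\mathcal H|\eta$. Every singleton of $\mathcal Z$ is an intersection of members of $\mathcal H$. By Lemma 12(a), $h(S\cap\mathcal Z)\le2|\mathcal Z||\mathcal H|\eta$. Adding the two bounds proves the claim. □

**Proof of Theorem 5** The inner approximations of a linear vacuous model with parameter $w$ have imprecision at most $w$. This handles any bounded range of values of $n$, after enlarging the constants.

(i) Write an even $n\ge28$ as $8m+4+2b$, with $m\ge3$ odd and $0\le b\le7$. Then $n\le14m$. Let $\mathcal Z$ consist of $b$ disjoint two-element sets, and let $\mathcal H$ consist of the $2^b$ subsets with one element from each. Lemma 14 applies with $w_0=1/2$, taking $P_z$ uniform on the two-element set that contains $z$.

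For $w\ge1/2$, Proposition 1(i) gives $\Delta_{\min}(\underline P_{\mathcal F,1-w})\ge w$. By Lemma 14(b), the 2-monotone inner approximations of this model satisfy
$$\Delta_{\max}(\underline Q)\le(144+2\cdot14\cdot2^7)\Big(2w-1+\frac{28w}n\Big),$$
which is a bound of the required form. For $w<1/2$, apply Proposition 1(ii) with $t=2w$ to the model obtained for $1/2$.

(ii) By (i), only odd $n$ need be considered. For $b\ge3$, put
$$\mathcal Z=\{z,y_1,\dots,y_b,y'_1,\dots,y'_b\},\qquad H_l=\{z,y_l\}\cup\{y'_r\mid r\ne l\}.$$
Let $\mathcal H$ consist of $H_1,\dots,H_b$ and their complements. This family separates points because $b\ge3$.

Each member of $\mathcal H$ contains exactly one of $y_l,y'_l$, so the uniform distribution on $\{y_l,y'_l\}$ serves for these two points. For $z$, take
$$P_z(\{z\})=\frac{b-2}{2(b-1)},\qquad P_z(\{y_l\})=\frac1{2(b-1)}\quad(l=1,\dots,b).$$
This measure gives probability $1/2$ to each $H_l$, and hence to its complement. So Lemma 14 applies with $w_0=(b-2)/(2b-2)$, which increases to $1/2$ with $b$.

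Choose $b_0\ge3$ for which $w_0\ge w$. Every sufficiently large odd $n$ equals $8m+4+(2b+1)$, with $m\ge3$ odd and $b_0\le b\le b_0+7$. Lemma 14 with $\varepsilon=1/2$ then gives the result. □

**Proof of Proposition 6** Put $\beta=2w-1$ and $\underline P=\underline P_{\mathcal F,1-w}$. For $x=(j,s)$, write $\bar x=(j,-s)$. Each $F_t$ contains exactly one of $x,\bar x$, so $we_x+(1-w)e_{\bar x}$ belongs to the credal set. Taking $x\notin A$ shows that $\underline P(A)\le1-w$ for every $A\ne\mathcal X$.

It now suffices to prove that, for each non-trivial $A$, one of $A,A^c$ has probability one under some element of the credal set. The other then has lower probability zero, and $\Delta_{\underline P}(A)\ge w$ follows.

This is clear if $A$ or $A^c$ includes a set $\{x,\bar x\}$. Otherwise $A=F_s$ and $A^c=F_{-s}$ for some $s\in\{-1,1\}^k$. The probability measure with mass $q_j$ at $(j,s_j)$ gives $F_t$ the probability $\frac12(1+\sum_jq_js_jt_j)$. It therefore belongs to the credal set if and only if $\sum_jq_js_jt_j\ge-\beta$ for all $t\in\mathcal T$.

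If there is no such $q$, the minimax theorem provides $a$ in the convex hull of $\mathcal T$ with $s_ja_j<-\beta$ for all $j$. If the same happens for $-s$, we obtain $b$ in the convex hull with $s_jb_j>\beta$ for all $j$. Then $\langle a,b\rangle<-\beta^2k$. This contradicts the hypothesis, which extends to the convex hull by bilinearity. □

For Theorem 7 we use the supermodular form of the inequality of Slepian (1962). The following statement is Adamczyk et al. (2026, Thm. 2.3), applied to $1-g$; see also Müller and Scarsini (2000). Let $(Y_x)$ and $(Y'_x)$ be centred Gaussian vectors with unit variances, possibly degenerate, such that $\mathrm{Cov}(Y_x,Y_y)\le\mathrm{Cov}(Y'_x,Y'_y)$ for all $x\ne y$. Then every supermodular set function $g$ with values in $[0,1]$ satisfies
$$\mathbb E\,g(\{x\mid Y_x>0\})\le\mathbb E\,g(\{x\mid Y'_x>0\}).\tag{A.6}$$
The next lemma adapts their Lemma 2.5 and Corollary 4.1.

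**Lemma 15** *For every sufficiently large integer $N$ and every $1\le r\le N$, there is a random vector $\sigma\in\{-1,1\}^r$, with at most $\exp(N^{9/10})$ possible values, such that*
$$\mathbb E\,g(F_{s\circ\sigma})\le\mathbb E\,g(R)+N^{-1/5}$$
*for every $s\in\{-1,1\}^r$ and every monotone supermodular $[0,1]$-valued function $g$ on the subsets of $\{1,\dots,r\}\times\{-1,1\}$. Here $\circ$ is the coordinatewise product and $R$ is a uniformly random subset.*

**Proof** Let $\rho=N^{-2/5}\le1/2$ and $d=\lceil4\rho^{-2}\ln N\rceil$. Draw $v_1,\dots,v_r$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, $\Pr(|\langle v_j,v_l\rangle|>\rho)\le2N^{-2}$ for $j\ne l$. We may therefore fix unit vectors with $|\langle v_j,v_l\rangle|\le\rho$ for all $j\neq l$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $\sigma_j$ be the sign of $\langle v_j,\xi\rangle$, ignoring the null event on which one of these vanishes. Since $r$ hyperplanes divide $\mathbb R^d$ into at most $(r+1)^d$ open cells, $\sigma$ has at most $(N+1)^d$ possible values. For large $N$ this is at most $\exp(N^{9/10})$.

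Put $Y_{(j,u)}=us_j\langle v_j,\xi\rangle$ for $u=\pm1$, so that $F_{s\circ\sigma}=\{x\mid Y_x>0\}$. All the covariances between different coordinates are at most $\rho$. Apply Eq. (A.6) with
$$Y'_x=\sqrt{1-\rho}\,\zeta_x+\sqrt\rho\,\zeta,$$
where $\zeta$ and the $\zeta_x$ are independent standard Gaussian variables. Given $\zeta$, the events $Y'_x>0$ are independent with probability $p=\Phi\big(\zeta\sqrt{\rho/(1-\rho)}\big)$, where $\Phi$ is the standard normal distribution function. Hence
$$\mathbb E\,g(F_{s\circ\sigma})\le\mathbb E\,\varphi(p),$$
where $\varphi(q)$ is the expectation of $g$ when each point is included independently with probability $q$.

The first and second derivatives of $\varphi$ are sums of expected first and second differences of $g$, so both are non-negative. As $0\le\varphi\le1$, it follows that $\varphi(p)\le\varphi(1/2)+2\max\{p-1/2,0\}$. Finally, $\varphi(1/2)=\mathbb E\,g(R)$, and the symmetry of $p$ about $1/2$ gives
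$$2\,\mathbb E\max\{p-\tfrac12,0\}=\mathbb E\,|p-\tfrac12|\le\frac{\sqrt{2\rho}}{\sqrt{2\pi}}\,\mathbb E|\zeta|\le\sqrt\rho=N^{-1/5}.$$
□

**Proof of Theorem 7** We may assume that $n=2k$ is large in terms of $w$, since the remaining cases are absorbed into $K_w$. Put
$$\beta=2w-1,\qquad L=\lceil4/\beta^2\rceil,\qquad N=\lceil k/L\rceil\le2k/L.$$
Split $\{1,\dots,k\}$ into $L$ non-empty groups of size at most $N$. Let $\sigma^1,\dots,\sigma^L$ be independent random vectors given by Lemma 15 for these groups, with sets of possible values $\Sigma_1,\dots,\Sigma_L$.

*Construction.* For each $l$ and each $a\in\Sigma_1\times\dots\times\Sigma_{l-1}$, we choose a sign vector $s_a$ indexed by the $l$-th group; for $l=1$, $a$ is the empty sequence. We require that
$$\langle s_a\circ u,\ s_{a'}\circ u'\rangle\ge-N/L\qquad\text{whenever }a\ne a'\text{ and }u,u'\in\Sigma_l.\tag{A.7}$$
If the $s_a$ are drawn independently and uniformly, each of these inner products is a sum of at most $N$ independent uniform signs. By Hoeffding's inequality, each condition fails with probability at most $\exp(-N/(2L^2))$. There are at most $L\exp(2LN^{9/10})$ conditions, so for large $N$ some choice satisfies all of them. Fix such a choice.

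For $(u^1,\dots,u^L)\in\Sigma_1\times\dots\times\Sigma_L$, let $t(u^1,\dots,u^L)\in\{-1,1\}^k$ equal $s_{(u^1,\dots,u^{l-1})}\circ u^l$ on the $l$-th group. Let $\mathcal T$ be the set of these vectors, and put $\mathcal F=\{F_t\mid t\in\mathcal T\}$ and $\underline P=\underline P_{\mathcal F,1-w}$.

*Imprecision of $\underline P$.* Consider the inner product of two vectors of $\mathcal T$ whose defining sequences first differ at position $l$. The earlier groups contribute a non-negative amount, and the $l$-th group contributes at least $-N$. By Eq. (A.7), each later group contributes at least $-N/L$. The total is at least $-2N\ge-4k/L\ge-\beta^2k$. Proposition 6 gives $\Delta_{\min}(\underline P)\ge w$.

*Imprecision of the inner approximations.* Let $\underline Q\ge\underline P$ be 2-monotone. Put $t=t(\sigma^1,\dots,\sigma^L)$, and let $R$ be an independent uniformly random event. For $0\le l\le L$, let $H_l$ agree with $F_t$ on the points belonging to the first $l$ groups, and with $R$ on the others. Thus $H_0=R$ and $H_L=F_t$.

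Condition on $\sigma^1,\dots,\sigma^{l-1}$ and on the part of $R$ in the groups after the $l$-th. Outside the $l$-th group, $H_{l-1}$ and $H_l$ then coincide with a fixed event $B$. Lemma 15 applies to $g(A)=\underline Q(A\cup B)$ and $s=s_{(\sigma^1,\dots,\sigma^{l-1})}$. Removing the conditioning,
$$\mathbb E\,\underline Q(H_l)\le\mathbb E\,\underline Q(H_{l-1})+N^{-1/5}.$$
Since $\underline Q(F_t)\ge1-w$, summing over $l$ gives $\mathbb E\,\underline Q(R)\ge1-w-LN^{-1/5}$. Therefore
$$(1-2^{1-n})\Delta_{\rm av}(\underline Q)=1-2\,\mathbb E\,\underline Q(R)\le2w-1+2LN^{-1/5}.$$
As $\Delta_{\rm av}(\underline Q)\le1$, we conclude that $\Delta_{\rm av}(\underline Q)\le2w-1+2LN^{-1/5}+2^{1-n}$. The result follows because $N\ge n/(2L)$. □

**Proof of Theorem 9** Let $\varepsilon=1-w\le1/2$, take the measures $\nu_x$ from Lemma 11, and put $\pi_x=\sum_y\nu_x(\{y\})\nu_y$. For each $x$, define a belief function $Bel_x$ by placing:

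- mass $\varepsilon\nu_x(\{y\})$ on $\{y\}$, for every $y$;
- mass $\varepsilon\pi_x(\{z\})$ on $\{x\}\cup\{z\}$, for every $z$;
- mass $1-2\varepsilon$ on $\mathcal X$.

For $A\ne\mathcal X$ this gives
$$Bel_x(A)=\varepsilon\nu_x(A)+\varepsilon I_A(x)\pi_x(A).$$
Write $r=\underline P(A)/\varepsilon\in[0,1]$, and recall that $\nu_y(A)\ge r$ for all $y\notin A$. If $x\notin A$, it follows at once that $Bel_x(A)\ge\underline P(A)$. If $x\in A$, the same conclusion follows from
$$\nu_x(A)+\pi_x(A)\ge\nu_x(A)+(1-\nu_x(A))r\ge r.$$
So $Bel_x$ is an inner approximation of $\underline P$.

The imprecision of $A$ under a belief function is the total mass of the focal events that meet both $A$ and $A^c$. Any two different points are separated by more than half of the non-trivial events. Hence
$$\Delta_{\rm av}(Bel_x)\ge2w-1+\frac\varepsilon2\big(1-\pi_x(\{x\})\big),$$
and it suffices to find $x$ with $\pi_x(\{x\})\le2/3$.

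Suppose that $\pi_x(\{x\})>2/3$ for all $x$. Then for each $x$ there is some $y$ with $\nu_y(\{x\})>2/3$, and different points $x$ require different points $y$. So there is a permutation $\tau$ of $\mathcal X$ with $\nu_y(\{\tau(y)\})>2/3$ for all $y$. It has no fixed point, because $\nu_y(\{y\})=0$.

Since $n$ is odd, $\tau$ cannot be an involution. Choose $x$ with $\tau^2(x)\ne x$. Then $\pi_x(\{\tau^2(x)\})>4/9$, so $\pi_x(\{x\})<5/9$, a contradiction. □

**Proof of Proposition 10** No alternative pointwise dominates another, because $J_d$ is strictly increasing in $d$ on $A$ and strictly decreasing on $A^c$. The expectation of $J_d$ under $P$ is
$$1-P(A)(1-P(A))-(P(A)-d)^2.$$
Hence every $d\in D\cap[\underline P_m(A),\overline P_m(A)]$ is E-admissible under $\underline P_m$. This interval has length at least $1/2$, so it contains at least $\lfloor k/2\rfloor$ alternatives.

Let $\underline Q$ be a 2-monotone inner approximation. If $d<\underline Q(A)-1/(2k)$, then $d+1/k\in D$ has strictly greater expected utility than $d$ under every $P\in\mathcal M(\underline Q)$. The same holds for $d-1/k$ if $d>\overline Q(A)+1/(2k)$. By Theorem 3, the maximal alternatives therefore lie in an interval of length at most $72/m+1/k<2/k$. Such an interval contains at most two elements of $D$. □
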